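\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mn}{M$^{\natural}$}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}

\title{A Localized Exchange Property and Majorization for\\
\Mn-concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The multiple exchange property of an \Mn-concave (gross substitutes) function
prescribes the elements that leave a set, but not those that come back.
We prove a localized exchange property that controls the net effect of an
exchange on an arbitrary subset.
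It follows that the welfare of agents with a common gross substitutes valuation
is Schur-concave in the way any given set of items is divided among them.
More generally, any redistribution of an additive attribute toward equality can
be carried out, up to one item, with no loss of welfare.
For two agents we determine all possible welfare profiles.
These results extend the recent equitability theorems from matroids to all
\Mn-concave functions and valuated matroids.
We also treat the exchanges of prescribed size that Oki and Schwarcz obtained
for matroids representable in characteristic zero.
We establish them over every field, and for all \Mn-concave functions
outside an explicit range of sizes, which remains open.
\end{abstract}

\section{Introduction}
\label{SCintro}

\Mn-concave set functions \cite{Mdca} include the valuated matroids of Dress and
Wenzel \cite{DW92}. In economics they appear as the gross substitutes
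valuations of Kelso and Crawford \cite{KC82}; see \cite{FY03}.
Their defining property says that, if two agents with the same valuation $f$
hold $X$ and $Y$, then any item of $X \setminus Y$ can be handed over, in
return for at most one item, without lowering the welfare $f(X)+f(Y)$.
Murota \cite{Mmult,Mstrong} proved that any subset $I \subseteq X \setminus Y$
can be handed over in this way, in return for at most $|I|$ items.
This is a quantitative form of the multiple exchange theorem for matroid bases
\cite{Gre73}.

These theorems do not say which items come back. If some items are red and we
wish to move one red unit from $X$ to $Y$, then every red item we hand over may
be answered by another red item.
For matroid bases this difficulty was overcome by Akrami, Liu, Raj, and V\'egh
\cite{ALRV}, whose localized exchange theorem settled the equitability
conjecture of Fekete and Szab\'o \cite{FS11}.
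B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT} deduced from it that additive
weights can be balanced as well.
Oki and Schwarcz \cite{OS} sought a common generalization of the localized and
the multiple exchange theorems. They found one, by means of determinantal
identities, for matroids representable in characteristic zero.
Their identities also give exchange properties for representable valuated
matroids, but do not apply beyond the representable case.

The main result of this paper is that the localized exchange property holds for
every \Mn-concave function, and characterizes this class.
From it we derive a majorization theorem: starting from \emph{any} allocation
among identical gross substitutes agents, every transfer toward equality is
possible, up to one item, with no loss of welfare.
For two agents, we show that this is the only restriction on how welfare can
depend on the division of a set.
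We then extend the exchanges of prescribed size of \cite{OS} to all fields
and, in part, to all \Mn-concave functions.
Section~\ref{SCresult} states the results.
The main theorem is proved in Section~\ref{SCmain},
and the others in Sections \ref{SCmajor} and~\ref{SCprot}.

\section{Results}
\label{SCresult}

Throughout, $N$ is a finite set and $f: 2^{N} \to \RR \cup \{-\infty\}$ is a
function whose effective domain $\dom f = \{X \mid f(X) > -\infty\}$ is
nonempty. We write $X+j$ for $X \cup \{j\}$, $X-i$ for $X \setminus \{i\}$,
$\chi_{X}$ for the characteristic vector of $X$, $\one$ for an all-one vector,
and $w(X) = \sum_{e \in X} w_{e}$.

Let $X_{1},\ldots,X_{k} \in \dom f$.
A tuple $(X'_{1},\ldots,X'_{k})$ of subsets of $N$ is an
\emph{admissible reallocation} of $(X_{1},\ldots,X_{k})$ if
\[
 \sum_{i} \chi_{X'_{i}} = \sum_{i} \chi_{X_{i}}
 \qquad\text{and}\qquad
 \sum_{i} f(X'_{i}) \geq \sum_{i} f(X_{i}).
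\]
This relation is transitive, and every permutation of the $X_{i}$ is admissible.
The function $f$ is \emph{\Mn-concave} if it satisfies:
\begin{quote}
\textbf{(\Mn-EXC)} \
For $X, Y \in \dom f$ and $i \in X \setminus Y$, either $(X-i,\,Y+i)$, or
$(X-i+j,\,Y+i-j)$ for some $j \in Y \setminus X$,
is an admissible reallocation of $(X,Y)$.
\end{quote}
If in addition all members of $\dom f$ have the same size, $f$ is a
\emph{valuated matroid}. A matroid is regarded as the valuated matroid that
equals $0$ on its bases and $-\infty$ elsewhere.
Our starting point is the multiple exchange theorem with its cardinality
condition.

\begin{theorem}[\cite{Mstrong}] \label{THmurota}
Let $f$ be \Mn-concave, $X, Y \in \dom f$, and $I \subseteq X \setminus Y$.
Then $((X \setminus I) \cup J,\ (Y \setminus J) \cup I)$ is an admissible
reallocation of $(X,Y)$ for some $J \subseteq Y \setminus X$ with
$|J| \leq |I|$.
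\end{theorem}

In the \emph{localized exchange property}, a set $S$ is given and its elements
may be rearranged freely. The net transfer within $S$ must be exactly one, and
at most one element outside $S$ may move.
\begin{quote}
\textbf{(\Mn-EXC$_{\mathbf{loc}}$)} \
For $X, Y \in \dom f$ and $S \subseteq N$ with $|X \cap S| > |Y \cap S|$,
there is an admissible reallocation $(X',Y')$ of $(X,Y)$ such that
$|X' \cap S| = |X \cap S| - 1$, and $X' \setminus S$ is either $X \setminus S$
or $(X \setminus S) + j$ for some $j \in Y \setminus (X \cup S)$.
\end{quote}

\begin{theorem} \label{THloc}
A function $f$ is \Mn-concave if and only if it satisfies
{\rm (\Mn-EXC$_{\rm loc}$)}.
\end{theorem}
\begin{proof}
The case $S = \{i\}$ of (\Mn-EXC$_{\rm loc}$) is (\Mn-EXC).
The converse is proved in Section~\ref{SCmain}.
\end{proof}

For matroids, Theorem~\ref{THloc} is the exchange theorem of
\cite[Theorem 1.4]{ALRV}.

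Recall that $b \in \RR^{k}$ is \emph{majorized} by $a \in \RR^{k}$ if the two
vectors have the same sum and, for each $j$, the sum of the $j$ largest entries
of $b$ is at most that of $a$.

\begin{theorem} \label{THmajor}
Let $f$ be \Mn-concave, $X_{1},\ldots,X_{k} \in \dom f$, and $w \in [0,1]^{N}$.
For every $b \in \RR^{k}$ majorized by $(w(X_{1}),\ldots,w(X_{k}))$,
there is an admissible reallocation $(X'_{1},\ldots,X'_{k})$ with
\[
 |w(X'_{i}) - b_{i}| < 1 \qquad (i=1,\ldots,k).
\]
\end{theorem}

When $w$ and $b$ are integral, the target $b$ is met exactly.
For $R \subseteq N$ and an integer vector $c = (c_{1},\ldots,c_{k})$,
define the \emph{welfare profile}
\[
 \Phi_{R}(c) = \max\Big\{ \sum_{i} f(X_{i}) \ \Big|\
 (X_{1},\ldots,X_{k}) \text{ partitions } N,\ \
 |X_{i} \cap R| = c_{i} \ \text{for all } i \Big\},
\]
where empty parts are allowed and $\max \emptyset = -\infty$.
Taking $w = \chi_{R}$ in Theorem~\ref{THmajor} gives the following.

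\begin{corollary} \label{COschur}
If $f$ is \Mn-concave, then $\Phi_{R}$ is Schur-concave for every
$R \subseteq N$. That is, $\Phi_{R}(c) \geq \Phi_{R}(c')$ whenever $c$ is
majorized by $c'$.
\end{corollary}

The equitability theorem of \cite{ALRV} is the case where $f$ is a matroid and
the entries of $c$ differ by at most one.
For two agents, nothing more can be said about the profile.

\begin{theorem} \label{THprofile}
Let $n \geq 2$ and $\varphi_{0},\ldots,\varphi_{n} \in \RR$.
There exist an \Mn-concave function and an $n$-element set $R$ with
$\Phi_{R}(c,n-c) = \varphi_{c}$ for $c = 0,\ldots,n$ if and only if
$\varphi_{c} = \varphi_{n-c}$ for all $c$ and
$\varphi_{0} \leq \varphi_{1} \leq \cdots \leq \varphi_{\lfloor n/2 \rfloor}$.
\end{theorem}

In particular the profile need not be concave; it may be $(0,0,4,0,0)$.
In that example the division $(1,3)$ is not optimal for any Lagrange multiplier
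on $|X_{1} \cap R|$. Thus Corollary~\ref{COschur} is not obtained by the usual
device of introducing a multiplier and applying the matroid theorem to the
maximizers.

Finally we consider exchanges of prescribed size.
Fix $X, Y \in \dom f$, a set $I \subseteq X \setminus Y$ of candidates,
and a set $K \subseteq Y \setminus X$ of protected elements, with
\[
 d = |I| - |K| \geq 0 .
\]
Call an integer $m$ \emph{attainable} if $(X,Y)$ has an admissible reallocation
$(X',Y')$ with
\begin{equation} \label{attain}
 K \subseteq Y', \qquad |Y' \cap I| = m .
\end{equation}
No $m > d$ can be guaranteed, since in a matroid each element of $K$ may be
parallel to an element of $I$.
For a valuated matroid, the case $m = 1 \leq d$ is the localized exchange.
The case $I = X \setminus Y$, $m = d$ is the multiple exchange of the set
$(Y \setminus X) \setminus K$.
Oki and Schwarcz \cite[Theorem 1.13]{OS} proved that all of $0,1,\ldots,d$ are
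attainable in matroids representable in characteristic zero.
(They also bound the size of the exchange and realize it by a sequence of
single exchanges; we do not address these refinements.)
We extend the attainability statement in two directions.

\begin{theorem} \label{THprot}
For every \Mn-concave function, an integer $m$ is attainable if
\[
 0 \leq m \leq \lceil d/2 \rceil
 \qquad\text{or}\qquad
 \lfloor |I|/2 \rfloor \leq m \leq d .
\]
In particular, all of $0,1,\ldots,d$ are attainable if $|K| \leq 3$.
\end{theorem}

\begin{theorem} \label{THfield}
For a matroid representable over an arbitrary field,
all of $0,1,\ldots,d$ are attainable.
\end{theorem}

\begin{remark} \label{RMopen}
We have not been able to decide whether the remaining values, those $m \leq d$
with $\lceil d/2 \rceil < m < \lfloor |I|/2 \rfloor$, are always attainable.
This is left open both for \Mn-concave functions and for
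non-representable matroids.
\end{remark}

\section{The proof of Theorem~\ref{THloc}}
\label{SCmain}

As in the first proof in \cite{Mstrong}, the tools are duality and the
submodularity of the conjugate function.
The difference is that no single dual problem describes the desired exchange.
We obtain one price vector for each element that fails to move,
and merge these vectors into two.
We use the following known facts; see \cite{DW92,Mvmi} and
\cite[Theorems 6.26, 8.4, 8.17]{Mdca}.

\begin{theorem} \label{THfacts}
Let $\omega$, $\omega_{1}$, $\omega_{2}$ be valuated matroids on $N$.
\begin{itemize}
\item[\rm (1)]
For $p \in \RR^{N}$, a set $X \in \dom \omega$ maximizes $\omega(Z) - p(Z)$ if
and only if $\omega(X-i+j) - \omega(X) \leq p_{j} - p_{i}$ for all $i \in X$
and $j \notin X$.
\item[\rm (2)]
The conjugate $g(p) = \max_{Z} \{\omega(Z) - p(Z)\}$ satisfies
$g(p) + g(q) \geq g(p \vee q) + g(p \wedge q)$,
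where $\vee$ and $\wedge$ denote componentwise maximum and minimum.
\item[\rm (3)]
If $X \in \dom \omega_{1} \cap \dom \omega_{2}$ maximizes
$\omega_{1} + \omega_{2}$, then there is $\pi \in \RR^{N}$ such that $X$
maximizes both $\omega_{1}(Z) - \pi(Z)$ and $\omega_{2}(Z) + \pi(Z)$.
\end{itemize}
\end{theorem}

We also use that valuated matroids are preserved by adding a linear function,
by complementing the argument, and by fixing some elements inside or outside
the argument, as long as the effective domain stays nonempty.

\subsection{Reduction to valuated matroids}
\label{SCreduce}

It suffices to prove the following statement.

\begin{lemma} \label{LMcore}
Let $\omega$ be a valuated matroid, $X, Y \in \dom \omega$, and
$|X \cap S| > |Y \cap S|$. Then there are $t \in Y \setminus (X \cup S)$ and an
admissible reallocation $(X',Y')$ of $(X,Y)$ with
$X' \setminus S = (X \setminus S) + t$.
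\end{lemma}

Note that $|X' \cap S| = |X \cap S| - 1$ then follows from $|X'| = |X|$.

Indeed, let $f$ be \Mn-concave, and let $r$ and $s$ be the largest and smallest
sizes of members of $\dom f$. Take a set $D$ of $r-s$ new elements, and for
$Z \subseteq N \cup D$ put
\begin{equation} \label{lift}
 \hat f(Z) = f(Z \cap N) \ \text{ if } |Z| = r,
 \qquad \hat f(Z) = -\infty \ \text{ otherwise}.
\end{equation}
Then $\hat f$ is a valuated matroid \cite[Section 4]{Mstrong}.
Extend $X$ and $Y$ by elements of $D$ to sets $\hat X$ and $\hat Y$ of size $r$.
Intersecting an admissible reallocation of $(\hat X,\hat Y)$ with $N$ gives an
admissible reallocation of $(X,Y)$.
Lemma~\ref{LMcore} for $\hat f$, $\hat X$, $\hat Y$, and $S$ therefore yields
(\Mn-EXC$_{\rm loc}$). Its two alternatives correspond to $t \in D$ and
$t \in N$.

\subsection{Submodularity}
\label{SCsubm}

The next lemma says that, if all prices outside a set $C$ fall strictly, the
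demand for $C$ cannot grow, however ties are broken.

\begin{lemma} \label{LMstrict}
Let $\omega$ be a valuated matroid on $N$, let $p, q \in \RR^{N}$ satisfy
$p \geq q$, and put $C = \{e \mid p_{e} = q_{e}\}$.
If $Y$ maximizes $\omega - p$ and $X$ maximizes $\omega - q$, then
$|X \cap C| \leq |Y \cap C|$.
\end{lemma}
\begin{proof}
Take $\delta > 0$ with $\delta < p_{e} - q_{e}$ for all $e \notin C$. Then
\[
 p \vee (q + \delta \one) = p + \delta \chi_{C},
 \qquad
 p \wedge (q + \delta \one) = q + \delta \chi_{N \setminus C}.
\]
All members of $\dom \omega$ have size $|X|$, so
$g(q + \delta \one) = g(q) - \delta |X|$.
By Theorem~\ref{THfacts}\,(2),
\begin{align*}
 g(p) + g(q) - \delta |X|
 &\geq g(p + \delta \chi_{C}) + g(q + \delta \chi_{N \setminus C}) \\
 &\geq g(p) - \delta |Y \cap C| + g(q) - \delta |X \setminus C| .
\end{align*}
The second inequality comes from evaluating the two maxima at $Y$ and at $X$.
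Hence $|X| \leq |Y \cap C| + |X \setminus C|$, which is the claim.
\end{proof}

\subsection{Merging the price vectors}
\label{SCmerge}

We now prove Lemma~\ref{LMcore}.
By passing to the function $Z \mapsto \omega(Z \cup (X \cap Y))$ on the
symmetric difference of $X$ and $Y$, we may assume that $(X,Y)$ is a partition
of $N$. We may further assume that
\begin{equation} \label{optimal}
 \omega(X') + \omega(N \setminus X') \leq \omega(X) + \omega(Y)
 \quad\text{whenever } X' \setminus S = X \setminus S .
\end{equation}
This is because replacing $X$ by a maximizer of the left-hand side changes
neither $X \setminus S$ nor $|X \cap S|$, and does not lower the welfare.

Put $T = Y \setminus S$. This set is nonempty, since $|X| = |Y|$ and
$|X \cap S| > |Y \cap S|$.
Suppose that the lemma fails. Then there is $\varepsilon > 0$ such that
\begin{equation} \label{failure}
 \omega(X') + \omega(N \setminus X') \leq \omega(X) + \omega(Y) - \varepsilon
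 \quad\text{whenever } X' \setminus S = (X \setminus S) + t,\ t \in T .
\end{equation}

\paragraph{One price vector for each $t$.}
Fix $t \in T$, and define two valuated matroids on $S + t$ by
\[
 \omega_{1}(Z) = \omega(Z \cup (T-t)) - \varepsilon |Z \cap \{t\}|,
 \qquad
 \omega_{2}(Z) = \omega\big(N \setminus (Z \cup (T-t))\big).
\]
At $Z_{0} = (Y \cap S) + t$, their sum equals
$\omega(X) + \omega(Y) - \varepsilon$.
This is its maximum, by (\ref{optimal}) for sets containing $t$ and by
(\ref{failure}) for the others.
Let $\pi^{t} \in \RR^{S+t}$ be given by Theorem~\ref{THfacts}\,(3).
Comparing $Z_{0}$ with $Z_{0} - j + i$, we obtain, for all $i \in X \cap S$ and
$j \in (Y \cap S) + t$,
\begin{align}
 \omega(Y-j+i) - \omega(Y)
 &\leq \pi^{t}_{i} - \pi^{t}_{j} - \varepsilon\,[\,j = t\,],
 \label{certY} \\
 \omega(X-i+j) - \omega(X) &\leq \pi^{t}_{j} - \pi^{t}_{i} .
 \label{certX}
\end{align}
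Here $[\,j=t\,]$ is $1$ if $j = t$ and $0$ otherwise.
Both inequalities are unchanged if a constant is added to all entries of
$\pi^{t}$.

\paragraph{Normalization.}
Call $e, e' \in S$ equivalent if $\pi^{t}_{e} - \pi^{t}_{e'}$ does not depend
on $t \in T$. Since $|X \cap S| > |Y \cap S|$, some equivalence class $C$
satisfies
\begin{equation} \label{surplus}
 |X \cap C| > |Y \cap C| .
\end{equation}
Fix $e_{0} \in C$ and add constants so that $\pi^{t}_{e_{0}} = 0$ for every
$t$. Then $C$ is exactly the set of $e \in S$ for which $\pi^{t}_{e}$ does not
depend on $t$.

\paragraph{Two price vectors.}
With a large number $L > 0$, define $p, q \in \RR^{N}$ by
\[
 (p_{e},\, q_{e}) =
 \begin{cases}
  \big(\max_{t \in T} \pi^{t}_{e},\ \min_{t \in T} \pi^{t}_{e}\big)
     & (e \in S), \\
  \big(\pi^{e}_{e} + \varepsilon,\ \pi^{e}_{e}\big) & (e \in T), \\
  (L,\ -L) & (e \in X \setminus S).
 \end{cases}
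\]
Then $p \geq q$, with equality exactly on $C$.
We claim that, for all $i \in X$ and $j \in Y$,
\begin{equation} \label{local}
 \omega(Y-j+i) - \omega(Y) \leq p_{i} - p_{j},
 \qquad
 \omega(X-i+j) - \omega(X) \leq q_{j} - q_{i} .
\end{equation}
If $i \notin S$, both inequalities hold because $L$ is large.
Let $i \in S$, so that $q_{i} \leq \pi^{t}_{i} \leq p_{i}$ for every $t$.
\begin{itemize}
\item
If $j \in T$, use (\ref{certY}) and (\ref{certX}) with $t = j$.
\item
If $j \in S$, use (\ref{certY}) with a $t$ such that $\pi^{t}_{j} = p_{j}$,
and (\ref{certX}) with a $t$ such that $\pi^{t}_{j} = q_{j}$.
\end{itemize}
This proves (\ref{local}).
By Theorem~\ref{THfacts}\,(1), $Y$ maximizes $\omega - p$ and $X$ maximizes
$\omega - q$. Lemma~\ref{LMstrict} now gives $|X \cap C| \leq |Y \cap C|$,
contrary to (\ref{surplus}).
This proves Lemma~\ref{LMcore}, and with it Theorem~\ref{THloc}.

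\begin{remark}
The choice of a class with (\ref{surplus}) is modeled on \cite{ALRV}.
There, a strongly connected component of the exchange graph with the same
surplus is chosen and then analyzed by circuit exchange.
\end{remark}

\begin{remark}
For a fixed $t$, the best reallocation with
$X' \setminus S = (X \setminus S) + t$ is the solution of a valuated matroid
intersection problem \cite{Mvmi}. Trying every $t$ therefore finds the exchange
in Theorem~\ref{THloc} in polynomial time.
\end{remark}

\section{The proofs of Theorems \ref{THmajor} and \ref{THprofile}}
\label{SCmajor}

\subsection{Transfers between two agents}

For matroids, the next lemma is \cite[Theorem 2]{BLRT}.
The proof below is a primal version of the linear programming argument given
there. That argument becomes available because, by Theorem~\ref{THloc},
localized exchanges can be made within the family of admissible reallocations.

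\begin{lemma} \label{LMgap}
Let $f$ be \Mn-concave, $X, Y \in \dom f$, $w \in [0,1]^{N}$, and
$w(X) > w(Y)$. Then $(X,Y)$ has an admissible reallocation $(X',Y')$ with
$w(X) - 1 \leq w(X') < w(X)$.
\end{lemma}
\begin{proof}
Let $\mathcal{F}$ be the family of first components of the admissible
reallocations of $(X,Y)$. Suppose the claim fails.
Then $\mathcal{F}$ is the disjoint union of
\[
 \mathcal{F}^{+} = \{Z \in \mathcal{F} \mid w(Z) \geq w(X)\},
 \qquad
 \mathcal{F}^{-} = \{Z \in \mathcal{F} \mid w(Z) < w(X) - 1\},
\]
which contain $X$ and $Y$, respectively.
Keeping these two families fixed, choose $u \in [0,1]^{N}$ to maximize the
continuous function
\[
 \gamma(u) = \min_{Z \in \mathcal{F}^{+}} u(Z)
           - \max_{Z \in \mathcal{F}^{-}} u(Z).
\]
Then $\gamma(u) \geq \gamma(w) > 1$.
Put $S = \{e \mid u_{e} = 1\}$ and $\mu = (|X \cap S| + |Y \cap S|)/2$.
Let $Z^{+} \in \mathcal{F}^{+}$ and $Z^{-} \in \mathcal{F}^{-}$ be any sets
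attaining the minimum and the maximum in $\gamma(u)$.

If $|Z^{+} \cap S| > \mu$, apply Theorem~\ref{THloc} to $Z^{+}$ and its partner
in the reallocation. The set $Z^{+}$ loses one unit of weight in $S$ and gains
at most one element, of weight less than one. This produces
$Z \in \mathcal{F}$ with $u(Z^{+}) - 1 \leq u(Z) < u(Z^{+})$,
which is impossible since $\gamma(u) > 1$.
If $|Z^{-} \cap S| < \mu$, the same step applied to the partner of $Z^{-}$
produces $Z \in \mathcal{F}$ with $u(Z^{-}) < u(Z) \leq u(Z^{-}) + 1$,
which is again impossible. Hence $|Z^{+} \cap S| \leq |Z^{-} \cap S|$.

For small $\delta > 0$, the vector $u' = (1+\delta) u - \delta \chi_{S}$ lies
in $[0,1]^{N}$. Every pair $(Z^{+},Z^{-})$ as above satisfies
\[
 u'(Z^{+}) - u'(Z^{-}) \geq (1+\delta)\gamma(u) > \gamma(u).
\]
For every other pair in $\mathcal{F}^{+} \times \mathcal{F}^{-}$, the
difference exceeds $\gamma(u)$ under $u$, and hence also under $u'$ when
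$\delta$ is small. Thus $\gamma(u') > \gamma(u)$, a contradiction.
\end{proof}

\subsection{Majorization}

We prove Theorem~\ref{THmajor}.
Since permutations are admissible, we may assume
$b_{1} \geq \cdots \geq b_{k}$ and $w(X_{1}) \geq \cdots \geq w(X_{k})$.
For an admissible reallocation $(X'_{1},\ldots,X'_{k})$, put
\[
 \sigma_{j} = \sum_{i \leq j} \big(w(X'_{i}) - b_{i}\big)
 \qquad (j = 0,1,\ldots,k),
\]
so that $\sigma_{0} = \sigma_{k} = 0$.
The given tuple has $\sigma_{j} \geq 0$ for all $j$, by majorization.
Among the admissible reallocations with this property,
choose one that minimizes $\sum_{j} \sigma_{j}$.

Suppose $\max_{j} \sigma_{j} \geq 1$, and let $j$ be the smallest index
attaining the maximum. Then $0 < j < k$ and
\[
 w(X'_{j}) - b_{j} = \sigma_{j} - \sigma_{j-1} > 0
 \geq \sigma_{j+1} - \sigma_{j} = w(X'_{j+1}) - b_{j+1}.
\]
As $b_{j} \geq b_{j+1}$, we get $w(X'_{j}) > w(X'_{j+1})$.
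Applying Lemma~\ref{LMgap} to $(X'_{j},X'_{j+1})$ lowers $\sigma_{j}$ by an
amount in $(0,1]$ and leaves the other $\sigma_{i}$ unchanged.
This contradicts the minimality.
Hence $0 \leq \sigma_{j} < 1$ for all $j$, and
$|w(X'_{i}) - b_{i}| = |\sigma_{i} - \sigma_{i-1}| < 1$ for all $i$.

\subsection{Construction of a given profile}

We prove Theorem~\ref{THprofile}.
The conditions are necessary by Corollary~\ref{COschur}.
For sufficiency we construct an assignment valuation.

Put $\nu = \lfloor n/2 \rfloor$. Take slots $0,1,\ldots,2\nu-1$, and two items
$a_{i}$, $b_{i}$ for each slot $i$.
\begin{itemize}
\item
Item $a_{i}$ fits only slot $i$, with profit $0$.
\item
Item $b_{i}$ fits slot $i$, and slot $i+1$ if it exists, with profit $0$.
\item
For $h = 1,\ldots,\nu$, item $b_{2h-1}$ also fits slot $0$,
with profit $\varphi_{\nu-h} - \varphi_{\nu}$.
\end{itemize}
Let $R$ consist of the items $a_{i}$, $b_{i}$ with $i$ even.
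If $n$ is odd, add one more slot and two items that fit only this slot, with
profit $0$, and put one of them in $R$.
Let $f(Z)$ be $\varphi_{\nu}/2$ plus the largest profit of a feasible bijection
from $Z$ to the slots, and $-\infty$ if there is none.
Such a function is a valuated matroid \cite[Section 5.2]{Mmat}.

A partition of the items into two sets, each with its bijection, amounts to
placing two items in every slot and giving one of them to each agent.
The items $b_{i}$ then occupy distinct slots. So, for some
$h \in \{0,\ldots,\nu\}$, they are shifted along the cycle
$0 \to 1 \to \cdots \to 2h-1 \to 0$ and otherwise stay in their own slots,
where $h = 0$ means no shift.
The total value of this placement is $\varphi_{\nu-h}$.
Exactly $\nu-h$ slots contain two items of $R$, and every other item of $R$
shares its slot with an item outside $R$.
The first agent can thus receive $c$ items of $R$ precisely when
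$\nu-h \leq c \leq n-(\nu-h)$. For $c \leq \nu$ this gives
\[
 \Phi_{R}(c,n-c) = \max\{\varphi_{\nu-h} \mid 0 \leq \nu-h \leq c\}
 = \varphi_{c},
\]
and the remaining values follow by symmetry.

\section{The proofs of Theorems \ref{THprot} and \ref{THfield}}
\label{SCprot}

\subsection{\Mn-concave functions}

We prove Theorem~\ref{THprot}.
For the first range, we may assume by (\ref{lift}) that $f$ is a valuated
matroid on $N$. The value $0$ is attained by $(X,Y)$.
Suppose $(X',Y')$ attains $m < d/2$, and put $S = N \setminus (I \cup K)$. Then
\[
 |Y' \setminus S| = |K| + m < |I| - m = |X' \setminus S|,
\]
so $|Y' \cap S| > |X' \cap S|$.
By Lemma~\ref{LMcore} applied to $(Y',X')$, one element of
$X' \setminus S \subseteq I$ can be moved to $Y'$ while nothing else outside
$S$ moves. Thus $m+1$ is attainable.

For the second range we descend from above.
Theorem~\ref{THmurota}, applied to $(Y,X)$ and $K$, gives
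$J \subseteq X \setminus Y$ with $|J| \leq |K|$ such that
\[
 X' = (Y \setminus K) \cup J, \qquad Y' = (X \setminus J) \cup K
\]
form an admissible reallocation. It attains $|I \setminus J|$,
and the cardinality condition ensures $|I \setminus J| \geq d$.
Whenever $(X',Y')$ attains a value $m > |I|/2$, Theorem~\ref{THloc} applies to
$(Y',X')$ with $S = I$. It lowers $|Y' \cap I|$ by one and keeps every element
of $Y' \setminus I$, in particular all of $K$. Thus $m-1$ is attainable.
Repeating this step, we reach every integer from $d$ down to
$\lfloor |I|/2 \rfloor$.

If $|K| \leq 3$, then
$\lfloor |I|/2 \rfloor \leq \lfloor (d+3)/2 \rfloor = \lceil d/2 \rceil + 1$,
so the two ranges cover $0,\ldots,d$.

\subsection{Translation to a determinant}

We turn to Theorem~\ref{THfield}.
Let $M$ be a matroid represented over a field $\FF$.
After taking a minor, we may assume that the bases $X$ and $Y$ partition $N$.
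Let $r$ be the rank and $V \subseteq \FF^{N}$ the row space of the
representation. Put $E = N \setminus K$ and $\ell = r - |K|$.

The vectors of $V$ that vanish on $K$ form an $\ell$-dimensional subspace of
$\FF^{E}$, which represents $M/K$.
The orthogonal complement of the projection of $V$ to $\FF^{E}$ has dimension
$|E| - r = \ell$, and represents the dual of $M \setminus K$.
These two subspaces are orthogonal to each other.
Write a basis of each as the rows of an $\ell \times E$ matrix,
and let $u_{e}, v_{e} \in \FF^{\ell}$ be the respective columns. Then
\begin{equation} \label{orth}
 \sum_{e \in E} u_{e} v_{e}^{\top} = 0 .
\end{equation}
Call $Z \subseteq E$ a \emph{common basis} if both $u_{Z} = (u_{e})_{e \in Z}$
and $v_{Z} = (v_{e})_{e \in Z}$ are bases of $\FF^{\ell}$.
This holds exactly when $Z \cup K$ and $E \setminus Z$ are bases of $M$.
So we need a common basis $Z$ with $|Z \cap I| = m$.

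For $S \subseteq E$ and indeterminates $x_{e}$, the Cauchy--Binet formula gives
\begin{equation} \label{CB}
 P_{S}(x) := \det \sum_{e \in S} x_{e} u_{e} v_{e}^{\top}
 = \sum_{Z \subseteq S,\ |Z| = \ell}
   \det u_{Z} \, \det v_{Z} \prod_{e \in Z} x_{e} .
\end{equation}
Take $S = E \setminus I$. It is the union of the common basis $Y \setminus K$
and the set $X \setminus I$, which has $\ell - d$ elements.
In $P_{S}(x + \tau \one)$, substitute $x_{e} = 0$ on $Y \setminus K$ and
$x_{e} = \xi$ on $X \setminus I$. The result is
\[
 \sum_{h=0}^{\ell-d} c_{h}\, \tau^{\ell-h} (\xi + \tau)^{h}
 \qquad\text{with } c_{0} \neq 0 .
\]
This is a nonzero polynomial divisible by $\tau^{d}$.
Hence $P_{S}(x + \tau \one)$ has degree at least $d$ in $\tau$,
and Theorem~\ref{THfield} follows from the next lemma with $T = I$.

\begin{lemma} \label{LMfield}
Let $u_{e}, v_{e} \in \FF^{\ell}$ $(e \in E)$ satisfy {\rm (\ref{orth})},
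let $(S,T)$ be a partition of $E$, and let $m \geq 0$.
If $P_{S}(x + \tau \one)$ is nonzero and has degree at least $m$ in $\tau$,
then there is a common basis $Z$ with $|Z \cap T| = m$.
\end{lemma}

\begin{remark}
By (\ref{orth}), $P_{S}(x + \tau \one)$ is obtained from $P_{E}$ by setting the
variables of $T$ to $-\tau$. This is a form of the harmonicity used in
\cite{OS}, and it gives the conclusion at once if the coefficient of $\tau^{m}$
is nonzero. In positive characteristic that coefficient may vanish.
For instance, $P = x_{1}x_{2} + x_{1}x_{3} + x_{2}x_{3}$ satisfies
$P(x + \tau \one) = P(x) + \tau^{2}$ in characteristic two.
\end{remark}

\subsection{The proof of Lemma~\ref{LMfield}}

We use induction on $\ell$.
Put $Q = \sum_{e \in S} u_{e} v_{e}^{\top} = -\sum_{e \in T} u_{e} v_{e}^{\top}$.
The coefficient of $\tau^{h}$ in $P_{S}(x + \tau \one)$ is multiaffine and
homogeneous of degree $\ell - h$ in $x$, and for $h = \ell$ it equals $\det Q$.
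If $m = 0$, the claim follows from $P_{S} \neq 0$ and (\ref{CB}).
If $m = \ell$, then $P_{T}(\one) = \det(-Q) \neq 0$, so $T$ contains a common
basis. Assume $0 < m < \ell$, and put $m' = \ell - m$.

\paragraph{Reduction.}
Suppose that, for some $h \geq m$, the coefficient of $\tau^{h}$ depends on a
variable $x_{e}$ with $e \in S$. Then $u_{e}, v_{e} \neq 0$.
Delete $e$, and pass to the images of the remaining vectors in
$\FF^{\ell}/\langle u_{e} \rangle$ and $\FF^{\ell}/\langle v_{e} \rangle$.
Condition (\ref{orth}) is preserved. By (\ref{CB}), $P_{S}$ is replaced by a
nonzero constant multiple of $\partial P_{S}/\partial x_{e}$, whose translate
still has degree at least $m$ in $\tau$.
The induction hypothesis gives a common basis with $m$ elements in $T$,
and adding $e$ to it completes the proof.

We may therefore assume that the coefficients of $\tau^{h}$ in
$P_{S}(x + \tau \one)$ vanish for $m \leq h < \ell$.
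The degree assumption then forces $\det Q \neq 0$,
so $P_{T}(x + \tau \one)$ has degree $\ell$ in $\tau$.
The desired conclusion can also be written as $|Z \cap S| = m'$.
Hence the same reduction applies with $(S,m)$ replaced by $(T,m')$,
and we may assume that
\begin{equation} \label{vanish}
 \text{the coefficients of $\tau^{h}$ in $P_{T}(x + \tau \one)$
 vanish for $m' \leq h < \ell$.}
\end{equation}
The assumptions are now symmetric in $(S,m)$ and $(T,m')$,
so we may suppose $m \geq m'$.
Multiplying all $u_{e}$ by $-Q^{-1}$, we may also suppose that
\begin{equation} \label{ident}
 \sum_{e \in T} u_{e} v_{e}^{\top} \ \text{ is the identity matrix}.
\end{equation}

\paragraph{A digraph without short cycles.}
Let $G = (v_{e}^{\top} u_{e'})_{e,e' \in T}$, and write $G[W]$ for its
principal submatrix on $W$. By (\ref{ident}),
\[
 P_{T}(x + \tau \one)
 = \sum_{W \subseteq T,\ |W| \leq \ell}
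   \tau^{\ell - |W|} \det G[W] \prod_{e \in W} x_{e} .
\]
So (\ref{vanish}) says that $\det G[W] = 0$ for $1 \leq |W| \leq m$.

Form the digraph on $T$ with an arc $e \to e'$ whenever
$v_{e}^{\top} u_{e'} \neq 0$, loops included.
Suppose a subset of $T$ contains a directed cycle, and let $W$ be the vertex
set of a shortest cycle in that subset. Then $W$ spans no arcs other than those
of the cycle, so $\det G[W] \neq 0$.
It follows that $|W| \geq m+1$, and that both $u_{W}$ and $v_{W}$ are linearly
independent.

For nonzero $y \in \FF^{\ell}$, put
\[
 A(y) = \{e \in T \mid v_{e}^{\top} y \neq 0\},
 \qquad
 B(y) = \{e \in T \mid y^{\top} u_{e} \neq 0\}.
\]
By (\ref{ident}) we have $y = \sum_{e' \in A(y)} u_{e'} (v_{e'}^{\top} y)$.
Hence $A(y)$ is nonempty. Multiplying this equation by $v_{e}^{\top}$ shows
that every $e \in A(y)$ has an arc to a member of $A(y)$.
So $A(y)$ contains a directed cycle.
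The transposed argument shows that $B(y)$ contains one as well. Therefore
\begin{equation} \label{expand}
 \rank u_{A(y)} \geq m+1, \qquad \rank v_{B(y)} \geq m+1
 \qquad (y \neq 0).
\end{equation}

We distinguish two cases.
\begin{itemize}
\item
Case of $m \geq 3$:
By (\ref{ident}), some $e \in T$ has $u_{e}, v_{e} \neq 0$.
For $a \in A(u_{e})$ and $b \in B(v_{e})$ there are arcs $a \to e \to b$.
An arc $b \to a$ would yield a cycle of length at most $3 \leq m$,
so $v_{b}^{\top} u_{a} = 0$.
By (\ref{expand}), $\FF^{\ell}$ then contains two mutually orthogonal subspaces
of dimension at least $m+1$.
This contradicts $\ell = m + m' \leq 2m$, so the case does not occur.

\item
Case of $m \leq 2$:
Since $P_{S} \neq 0$, the set $S$ contains a common basis.
Let $W$ be a subset of it of size $m'$.
We show that $W$ extends to a common basis by $m$ elements of $T$.
If not, the matroid intersection theorem \cite{Edm70}, applied after
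contracting $W$, gives a partition $(T_{1},T_{2})$ of $T$ with
\[
 \rank u_{T_{1} \cup W} + \rank v_{T_{2} \cup W}
 \leq (m-1) + 2m' = \ell + m' - 1 .
\]
Each of the two ranks is at least $m'$, and hence at most $\ell - 1$.
So there are nonzero vectors $y$ and $z$ with $A(y) \subseteq T_{1}$ and
$B(z) \subseteq T_{2}$.
By (\ref{expand}), $2m + 2 \leq m + 2m' - 1$, that is, $m + 3 \leq 2m'$.
This contradicts $m' \leq m \leq 2$.
\end{itemize}
This proves Lemma~\ref{LMfield}, and with it Theorem~\ref{THfield}.

\end{document}
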